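# Sharding Without Slack: Synchronous Byzantine Agreement With Near-Linear Message Complexity for $n=2t+1$ Under Weakly Adaptive Corruption

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sharded consensus saves communication by letting samples of the $n$ validators speak for all of them. Sampling needs a margin, and known subquadratic agreement protocols tolerate at most $(1/2-\varepsilon)n$ adaptive corruptions. We remove this margin. We assume synchrony, ideal signatures, an ideal verifiable random function, and a weakly adaptive adversary, which can corrupt $t$ validators during the execution but cannot retract sent messages. For every $t<n/2$, we solve binary Byzantine agreement with $\tilde O(n)$ messages and negligible error. These messages may be long. Variants use $\tilde O(n^{5/3})$ bits given ideal threshold signatures, or $\tilde O(n)$ bits given a random oracle and a one-time trusted setup. In the same model, the message complexity of binary broadcast is $\tilde\Theta(n\cdot\max\{1,2t-n\})$ for every $t<n$. Binary validated agreement has a different threshold: for constant $\varepsilon>0$, it takes $\tilde O(n)$ possibly long messages when $t\le(2/3-\varepsilon)n$, and needs $\Omega(n^2)$ when $t\ge(2/3+\varepsilon)n$. Both lower bounds hold under any setup.**

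***Index Terms*—Byzantine agreement, broadcast, sharding, adaptive adversary, message complexity.**

## I. Introduction

In blockchain-enabled federated learning, validators must agree on which local models enter the global aggregate. The BIT-FL framework of Ying et al. [1] starts each vote in one shard and adds shards, loop by loop, until the outcome is clear. Its aim is to keep the tolerance of non-sharded consensus, exactly $\lfloor (n-1)/2\rfloor$ adversaries, at the cost of a sharded one.

Each decision of BIT-FL nevertheless ends with a conventional Byzantine fault-tolerant protocol among all validators. Its authors name this step as one cause of their long worst-case consensus time. This paper asks whether agreement itself can have near-linear cost with no loss of tolerance.

### A. Motivation

The first obstacle is that a small sample cannot distinguish $t+1$ votes from $t$. When $n=2t+1$, a random shard has a corrupt majority about half of the time. The votes must be counted exactly, while an adaptive adversary attacks whoever counts them.

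The second obstacle is isolation. If a validator passes evidence to a few peers, the adversary can corrupt those peers. If every validator passes it to many peers, the cost is quadratic.

We overcome both by charging the adversary for interference. If it corrupts $y$ validators during a procedure, then at least $n-t+y$ were honest when the procedure began. A count that loses only $y/2$ votes therefore still reaches $n-t$. We build such a count from a tree of shards. We then use it to certify that some honest validator still lacks a piece of evidence. Holders of the evidence enlarge their audience only while these certificates keep appearing.

### B. Contributions

All results concern binary decisions in a synchronous network with a weakly adaptive adversary. The protocols use ideal signatures and an ideal verifiable random function (VRF), and have negligible error.

- *Agreement at the exact threshold:* For every $t<n/2$, Byzantine agreement takes $\tilde O(n)$ messages. It takes $\tilde O(n^{5/3})$ bits given ideal threshold signatures, and $\tilde O(n)$ bits given a random oracle and a one-time dealer (Theorem 1). We know of no earlier subquadratic protocol at this resilience under adaptive corruption.
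- *The cost of broadcast:* For every $t<n$, broadcast has message complexity $\tilde\Theta(n\max\{1,2t-n\})$ (Theorems 2 and 4). In particular, no setup permits subquadratic broadcast against 51% weakly adaptive corruptions.
- *A threshold at two thirds:* Suppose that the decision only needs a valid witness. For constant $\varepsilon>0$, $\tilde O(n)$ possibly long messages then suffice for $t\le(2/3-\varepsilon)n$, and $\Omega(n^2)$ are necessary for $t\ge(2/3+\varepsilon)n$ (Theorems 3 and 5).

We measure the communication needed for a decision. The work of evaluating models is outside our scope.

TABLE I. MESSAGE COMPLEXITY OF SYNCHRONOUS AUTHENTICATED PROTOCOLS

| Problem | Source | Corruptions | Adversary | Messages |
|---|---|---|---|---|
| Agreement | [7] | $t<n/2$ | strongly adaptive | $O(n^2)$ |
| Agreement | [3] | $(1/2-\varepsilon)n$ | weakly adaptive | $\tilde O(n)$ |
| Agreement | Theorem 1 | $t<n/2$ | weakly adaptive | $\tilde O(n)$ |
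| Broadcast | [13] | $(1-\varepsilon)n$ | static | $\tilde O(n)$ |
| Broadcast | [11] | $(1-\varepsilon)n$ | weakly adaptive | $\tilde O(n^2)$ |
| Broadcast | Theorems 2, 4 | any $t<n$ | weakly adaptive | $\tilde\Theta(n\max\{1,2t-n\})$ |
| Validated agreement | Theorem 3 | $(2/3-\varepsilon)n$ | weakly adaptive | $\tilde O(n)$ |
| Validated agreement | Theorem 5 | $(2/3+\varepsilon)n$ | weakly adaptive | $\Omega(n^2)$ |

### C. Organization

Section II reviews earlier work, and Sections III and IV fix the tools and the model. Section V describes the procedures, Section VI analyzes them, and Section VII proves the lower bounds. Section VIII concludes. The three longer proofs are in the appendices.

## II. Related Works

*Consensus With an Honest Majority:* Quadratically many messages are necessary for deterministic protocols [2], and against a strongly adaptive adversary, which can retract messages [3]. Without retraction, subquadratic protocols are known [3]–[6], but all give up a constant fraction of the optimal resilience. Protocols for exactly $t<n/2$ have at least quadratic cost when linearly many faults occur [7]–[9]. Enlarging a committee only when it fails is the idea behind [1], [16], [17], and our relay applies that idea to dissemination.

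*Broadcast With a Corrupt Majority:* Dolev and Strong [10] use $O(n^2)$ messages. Chan, Pass and Shi [11] shorten their signature chains with a secret committee, and our decision procedure is their protocol with a new relay. Gossip was used as the relay in [12], [13] for static corruption. Blum, Boyle, Cohen and Liu-Zhang [13] also show that $n/2+k$ weakly adaptive corruptions can force any one chosen party to contact more than $k$ others. That result leaves subquadratic total cost possible, and the recent account in [14] reports near-linear cost only for static corruption. We use their attack of corrupting one party's recipients. Our addition is a single execution in which linearly many parties must all defend against it.

*Techniques:* Boyle, Cohen and Goel [18] aggregate signatures along a tree of committees, with slack in the threshold and without adaptive corruption during the protocol. Recursive counting under crash faults appears in [19]. Losses proportional to the number of faults appear in Upfal's work on expanders [20]. Our shards come from random Cayley graphs [21]. Our short certificates combine Yao's secret sharing (see [22]) with Batcher's merging networks [23], and our sampled certificates follow [4], [24].

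## III. Preliminaries

Let $n\ge2$ and $\ell=\lceil\log_2 n\rceil$. The statistical parameter is an integer $\lambda\ge c_0\log n$, where $c_0$ is a large constant. "With high probability" (w.h.p.) means except with probability $e^{-\Omega(\lambda)}$, so union bounds over polynomially many events are implicit. Cryptographic objects have $O(\kappa)$ bits. The symbols $\tilde O$ and $\tilde\Theta$ hide polynomials in $\lambda$, $\kappa$ and $\log n$.

### A. Signatures and Lottery

Signatures are unforgeable. We model a VRF [25] with honestly generated keys as an ideal *lottery*, in the style of [3]. When validator $i$ first *draws* with a label, it gets a fresh uniform value in $\{0,\dots,n-1\}$ and a publicly verifiable *ticket* proving that value. Only $i$, or the adversary after corrupting $i$, can make this draw. Different procedure calls use different labels and statements, all fixed in advance.

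### B. Tallies

Identify the validators with $\mathbb Z_n$. Repeated halving gives a binary tree of height $\ell$ whose leaves are the validators. Let $I_v$ be the set of leaves under node $v$. Each child has at least a third of its parent's leaves.

**Definition 1 (Tally).** A *tally* for a statement $\sigma$ at a node $v$ is a publicly verifiable string with a *count*, subject to three rules.

1. Anyone can form a tally of count 0. Validator $i$ can *support* $\sigma$ by forming a tally of count 1 at its own leaf.
2. Anyone can merge tallies at the two children of $v$ into a tally at $v$, adding their counts.
3. No count at $v$ exceeds the number of validators in $I_v$ that have supported $\sigma$ or been corrupted.

Lists of signatures on $\sigma$ are tallies. Appendix B gives short ones.

### C. Random Dissemination

A *token* is any string that passes a given public test. For an integer $a\ge1$, a validator *$a$-pushes* a token by sending it to each validator independently with probability $\min\{1,a\lambda/n\}$. It *echoes* the token by sending it to everyone with probability $\min\{1,\lambda/n\}$, and otherwise to no one.

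W.h.p., a push by $z$ validators costs $O(a\lambda z)$ messages, an echo round costs $O(\lambda n)$ messages, and an echo by at least $n/20$ honest validators reaches everyone.

## IV. System Model and Threat Model

### A. System Overview

The validators communicate in synchronous rounds over authenticated pairwise channels. In each round, every honest validator reads the previous round's messages, tosses fresh coins, and sends its messages. Invalid messages are ignored. We count the messages and bits that validators send while honest.

### B. Threat Model

The adversary is *weakly adaptive*, as in [3], [13]. It sees all honest messages of a round and may then corrupt more validators, up to $t$ in total. It learns their entire state and may send further messages on their behalf in the same round. Messages already sent are delivered. We assume neither private channels nor erasures.

A validator is *honest in a round* if it is uncorrupted at that round's sending step. It is *correct* if it is never corrupted.

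### C. Design Objectives

All correct validators must output the same bit within a fixed number of rounds. The three problems differ in which bit is allowed.

- *Byzantine agreement:* Every validator has an input bit. If all correct validators have input $b$, the output is $b$.
- *Broadcast:* One sender has an input bit. If the sender is correct, the output is that bit.
- *Validated agreement [15]:* Every validator has an input bit with a publicly verifiable *witness* for it. No witness can be produced for a bit that is nobody's input. Each correct validator must hold a witness for its output.

## V. Framework Illustration

The Polling Procedure counts votes, the Relay Procedure spreads evidence, and the Decision Procedure turns evidence into agreement. The Yielding Procedure handles validated agreement.

### A. Polling Procedure

A poll has a statement $\sigma$, a set of supporters, and a constant loss rate $\eta\in(0,1/2]$. Unless stated otherwise, $\eta=1/2$. The votes leave the supporters in the same round in which the shards are announced. Corrupting a supporter after seeing the shards therefore does not remove its vote.

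**Algorithm 1: Poll** ($\ell+3$ rounds)

1. *Carriers and seeds (one round).* Each supporter $i$ makes one draw for each validator $j$. If the value is below $\lceil2/\eta\rceil\lambda$, it sends $j$ its leaf tally and the ticket, making $j$ a *carrier* of $i$. Each validator also makes one seed draw. If that value is below $\lambda$, it draws a *seed* $(s_1,\dots,s_\lambda)\in\mathbb Z_n^\lambda$ and sends it to everyone with the tickets.
2. *Shards (one round).* Steps 2 and 3 run in parallel for every seed received in step 1. The *slot* $(i,u)\in\mathbb Z_n\times[\lambda]$ is run by validator $i+s_u$. The *shard* of node $v$ is $G_v=I_v\times[\lambda]$. Each carrier of $i$ forwards $i$'s tally to all slots of $G_i$.
3. *Merging ($\ell$ rounds, one per level, bottom up).* For each child $v'$ of $v$, each slot of $G_{v'}$ sends its tally at $v'$ to each slot of $G_v$ independently with probability $\lambda/|G_v|$. Each slot of $G_v$ merges the largest tallies that it received for the two children. Missing tallies have count 0.
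4. *Announcement (one round).* Each validator echoes its largest root tally.

In the *list version*, tallies are sets of signatures, and unions replace the choice of the largest tally.

A *certificate* for $\sigma$ is a root tally with count greater than $t$.

### B. Relay Procedure

Some validators begin with a token. There may be just one of them or nearly $n$, and they do not know which. Let $K=\max\{0,2t-n\}$ and $a=2K+2$.

**Algorithm 2: Relay**

The initial holders are *active*. For $j=0,\dots,\ell$:

1. Active validators $2^j$-push the token. In the next round, all holders echo it.
2. Run a poll on a new statement $\sigma_j$, supported by the validators that lack a token in the poll's first round. Meanwhile, all current holders $(a+2)$-push in each of its first $\ell+2$ rounds and echo in its last round.
3. An active validator stays active only if it holds a certificate for $\sigma_j$.

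### C. Decision Procedure

This procedure, taken from [11], decides whether a witness of a given kind has appeared. For $\gamma\in(0,1/3]$, let $\mu=\lceil\lambda/\gamma\rceil$. Each validator has one draw, which *wins* if its value is below $\mu$. An *$r$-chain* is a witness together with $r$ winning tickets of distinct validators.

**Algorithm 3: Decide**

For $r=0,\dots,2\mu+1$:

1. Every validator that holds an $r$-chain *accepts*.
2. Run Relay, with $r$-chains as tokens.
3. Every validator that holds an $r$-chain and has not yet drawn does so. If it wins, it appends its ticket and sends the new chain to everyone.

The *full* version uses $\gamma=1/3$. The *light* version omits step 2 and performs steps 1 and 3 in one round. A run is *complete* if all validators honest at its end accept.

### D. Yielding Procedure

Suppose that $t\le(2/3-\varepsilon)n$. The adversary may now be able to forge a majority. Call $q=\lfloor n/3\rfloor+1$ validators a *quorum*. The adversary cannot fill two disjoint quorums, and three disjoint quorums do not exist. The procedure lets the supporters of 0 and 1 take turns asking the other side to yield.

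Let $J=\ell+2$, $\gamma=\varepsilon/(3J+3)$ and $\eta=\varepsilon/3$. All polls use the list version, and all runs of Decide are light.

**Algorithm 4: Yield**

First run Decide on witnesses for 1. A validator's *side* is 1 if it accepts and 0 otherwise. Then run phases $j=1,\dots,J$, where phase $j$ *belongs to* side $j\bmod 2$.

1. Poll the statement $\mathsf{firm}_j$, supported by the validators of side $j\bmod2$ that have not yielded. A signature on $\mathsf{firm}_j$ is valid only with an attached witness for $j\bmod 2$. Each validator notes the set $P_j$ of signers that it knows when this poll ends. A *$j$-proof* consists of $q$ such signatures by distinct validators.
2. A validator is *active* in phase 1 if $|P_1|\ge q$. It is active in phase $j\ge2$ if it was active in phase $j-1$ and there are disjoint quorums inside $P_{j-1}$ and $P_j$, respectively. Active validators $2^j$-push a $j$-proof.
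3. Run Decide with $j$-proofs as witnesses. A validator of the other side that accepts now *yields*, unless it has already done so.

The *record* of a validator of side $b$ is $(b,j)$ if it yielded in phase $j$, and $(b,\infty)$ if it never yielded. These records have *value* $1-b$ and $b$, respectively. After phase $J$, poll each possible record, supported by the validators that have it.

A validator with record $(b,j)$ signs exactly that record and the statements $\mathsf{firm}_i$ for the phases $i<j$ that belong to $b$. An observer calls a signer *exposed* if the signatures that it holds from that signer fit no single record. It calls $(b,j)$ *credible* if it holds signatures on $(b,j)$ from $q$ unexposed validators and one of the following holds:

- $j$ is finite, and the observer holds a $j$-proof;
- $j=\infty$, and its set $P_i$ contains $q$ unexposed validators for every phase $i$ that belongs to $b$.

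Each validator outputs the value of a credible record.

## VI. Theoretical Analysis

Unless stated otherwise, $t\le2n/3$ in this section.

### A. Analysis of Polling Procedure

**Lemma 1.** Fix a set of honest senders and a set $W$ before an $a$-push. W.h.p., the following holds for every nonempty set $Z$ of these senders and every $Y\subseteq W$ with $|Y|\ge n/4$: if no message goes from $Z$ to $Y$, then $|W\setminus Y|>a|Z|$.

In particular, if there are $z$ senders and $az\ge n$, fewer than $n/4$ validators are missed.

*Proof.* If $a\lambda\ge n$, no validator is missed. Otherwise, for $|Z|=s$, there are at most $n^s(n+1)^{as}$ pairs $(Z,Y)$ with $|W\setminus Y|\le as$. Each pair with $|Y|\ge n/4$ has no message with probability at most $e^{-as\lambda/4}$. The sum over $s\ge1$ is $e^{-\Omega(\lambda)}$. For the last claim, take $W=\mathbb Z_n$. □

In a poll, let $S$ be the set of supporters honest in the first round. Let $C\subseteq S$ be those still honest in the last round, and put $x=|S\setminus C|$.

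**Lemma 2 (Counting).** W.h.p., a poll uses $\tilde O(n)$ messages, and if $|C|\ge n/4$, every validator receives a root tally of count at least $|S|-\eta x$. In the list version, under the same condition, every validator receives the signatures of all but $\eta x$ members of $S$.

*Proof.* See Appendix A. □

Validators corrupted before the poll cause no loss, however many they are within the bound $t$.

**Lemma 3 (Certificates).** Polls of $\ell+3$ rounds can be implemented so that w.h.p.:

- **(P1)** If no correct validator supports $\sigma$, no certificate for $\sigma$ is ever produced.
- **(P2)** If $|C|\ge n/4$ and $|S|-x/2>t$, every validator receives a certificate.

The cost can be any of the following.

(a) A poll uses $\tilde O(n)$ messages, with no further assumption.

(b) Given ideal $(t+1)$-of-$n$ threshold signatures, and with a different form of certificate, a poll uses $\tilde O(n^{5/3})$ bits and a certificate has $\tilde O(n^{2/3})$ bits.

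(c) Given a random oracle and a dealer, a poll uses $\tilde O(n)$ bits and a certificate has $\tilde O(1)$ bits. For each statement, the dealer publishes $\tilde O(n)$ bits and gives each validator one key. The error grows by $O(Q2^{-\kappa})$, where $Q$ is the total number of oracle queries.

*Proof.* For any tally scheme, (P1) follows from Definition 1 and (P2) from Lemma 2. Signature lists give (a). Parts (b) and (c) are proved in Appendix B. □

### B. Analysis of Relay Procedure

**Lemma 4.** Suppose that $z\ge1$ honest validators hold a token in the first round of step 2 of Relay. Let $y$ be the number of validators honest in the first round of that step but not in its last. W.h.p., if $y\le az$, fewer than $n/4$ honest validators lack a token in the last round.

*Proof.* Let $W_r$ be the set of validators honest in round $r$ of the step, and let $Z_r$ be the holders among them. The sets $Y_r=W_r\setminus Z_r$ only shrink. Suppose that the last of them has size at least $n/4$.

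No pushed message goes from $Z_r$ to $Y_{r+1}$. If $|Z_r|\ge z$, Lemma 1 gives
$$y+|Z_{r+1}|\ \ge\ |W_r\setminus Y_{r+1}|\ >\ (a+2)|Z_r|.$$
Since $y\le az\le a|Z_r|$, we get $|Z_{r+1}|>2|Z_r|$. By induction, there are more than $n$ holders after $\ell$ rounds, which is impossible. □

**Lemma 5 (Relay).** W.h.p., if some correct validator starts Relay with a token, every validator honest at the end holds one. Apart from its $\ell+1$ polls, Relay uses $\tilde O(n(K+1))$ messages w.h.p., each containing one token.

*Proof.* Let $i$ be a correct initial holder. If $i$ is active in loop $\ell$, it sends its token to everyone. Otherwise, consider the loop in which $i$ became inactive, with $z$ and $y$ as in Lemma 4.

Suppose that at least $n/4$ honest validators lack a token in the last round of step 2. They all support the poll, so $|C|\ge n/4$. Lemma 4 gives $y>(2K+2)z$. At least $n-t+y$ validators were honest in the poll's first round, so $|S|\ge n-t+y-z$. As $x\le y$,
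$$|S|-x/2\ \ge\ n-t+y/2-z\ >\ n-t+Kz\ \ge\ t .$$
By (P2), $i$ receives a certificate and stays active, a contradiction. Hence more than $n/3-n/4=n/12$ honest validators hold a token in that round, and their echo reaches everyone.

For the cost, let $z_j$ be the number of honest active validators at the start of loop $j$. This sequence is nonincreasing. If $2^jz_j\ge n$, the push and echo of step 1 reach everyone, by Lemma 1. No honest validator then supports $\sigma_j$, so $z_{j+1}=0$ by (P1). It follows that $2^jz_j\le2n$ for all $j$. Step 1 therefore costs $O(\lambda n)$ messages per loop. The pushes and echo of step 2 cost $O((K+1)\lambda n\ell)$ per loop. □

### C. Analysis of Decision Procedure

**Lemma 6.** In Decide, every initial holder of a witness accepts, and every validator that accepts holds a witness. W.h.p., step 3 uses $O(\mu n)$ messages in total, and:

1. In the full version, either all correct validators accept or none does.
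2. In the light version, either the run is complete or fewer than $\gamma n$ validators accept while honest.

*Proof.* The first sentence is immediate. W.h.p. at most $2\mu$ validators have winning draws. This bounds the cost and rules out $(2\mu+1)$-chains. Hence, if an honest validator wins in stage $r$, then stage $r+1$ exists and the run is complete.

Draws are fresh. The probability that honest validators make $\lceil\gamma n\rceil$ draws and lose the first $\lceil\gamma n\rceil$ of them is at most $e^{-\lambda}$. In the light version, each validator that accepts while honest has drawn while honest, which proves part 2. In the full version, if a correct validator accepts in stage $r$, Lemma 5 gives an $r$-chain to all correct validators. At least $n/3$ honest draws have then been made by the end of the stage, which proves part 1. □

**Theorem 1 (Agreement at Optimal Resilience).** Assume synchrony, ideal signatures, the ideal lottery, and a weakly adaptive adversary. For every $t<n/2$, binary Byzantine agreement can be solved in $O(\lambda\log^2n)$ rounds with error $e^{-\Omega(\lambda)}$, using w.h.p. any one of the following:

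(a) $\tilde O(n)$ messages;

(b) $\tilde O(n^{5/3})$ bits, given ideal threshold signatures;

(c) $\tilde O(n)$ bits, given a random oracle and a one-time, input-independent dealer setup with a public string of $\tilde O(n)$ bits. The additional error is $O(Q2^{-\kappa})$ for $Q$ oracle queries.

*Proof.* Run a poll supported by the validators with input 1. Then run the full version of Decide with that poll's certificates as witnesses. Output 1 exactly when accepting.

Lemma 6 gives agreement. If all correct validators have input 0, no witness exists by (P1), and they output 0. If they all have input 1, then $|S|-x/2\ge|C|\ge n-t>t$. By (P2) they all start Decide with a witness, and they output 1.

There are $O(\lambda\log n)$ polls, each of $O(\log n)$ rounds. Since $K=0$, Lemmas 5 and 6 bound the remaining traffic by $\tilde O(n)$ messages. Each contains one certificate and $O(\lambda)$ tickets. Lemma 3 gives the three bounds. □

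**Theorem 2 (Broadcast).** Under the assumptions of Theorem 1(a), for every $t<n$, binary broadcast can be solved with error $e^{-\Omega(\lambda)}$ using $\tilde O(n\max\{1,2t-n\})$ messages w.h.p. For $t\le2n/3$, the same bound holds for bits under the assumptions of Theorem 1(c).

*Proof.* For $t>2n/3$, the Dolev–Strong protocol [10] solves broadcast from ideal signatures with $O(n^2)$ messages, which is within the bound.

Otherwise, the sender signs a fixed statement exactly when its input is 1. Run the full version of Decide with this signature as the witness, and output 1 exactly when accepting. A correct sender with input 1 accepts, so all correct validators do. With a correct sender whose input is 0, no witness exists. Lemmas 3, 5 and 6 give agreement and the cost. □

**Remark 1.** The message bounds also hold in expectation, because a failed execution uses only polynomially many messages.

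### D. Analysis of Yielding Procedure

**Theorem 3 (Validated Agreement).** Fix $\varepsilon>0$ and let $t\le(2/3-\varepsilon)n$. Under the assumptions of Theorem 1(a), Algorithm 4 solves binary validated agreement in $O(\lambda\log^2n)$ rounds with error $e^{-\Omega(\lambda)}$, using $\tilde O(n)$ messages w.h.p. A message may contain $O(n)$ signatures. The constants, including $c_0$, depend on $\varepsilon$.

*Proof.* See Appendix C. □

## VII. Performance Limits

In this section, a protocol may use any correlated setup, oracles, private channels and erasures. It has error at most $\delta=1/10$ against efficient weakly adaptive adversaries. We compare executions by fixing all setup, oracles and coins.

In the *closed run* of a set $B$, its members follow the protocol but ignore every message from outside $B$. They still send messages to outsiders. This is how $B$ behaves when all other validators crash at the start. Let $y_B$ be its members' common output, which is undefined if they disagree.

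**Lemma 7.** Partition the validators into a set $I$ with $|I|\ge n-t$ and blocks of size at least $n-t+k$, where $k\ge0$. Let $E$ be the execution in which $I$ is honest and each block is corrupt and performs its closed run. For each $i\in I$ and each block $B$,
$$\Pr\big[\text{in }E,\ i\text{ sends at most }k\text{ messages, }y_B\text{ is defined, and }i\text{ does not output }y_B\big]\le\delta .$$

*Proof.* Consider another adversary, which initially corrupts everyone outside $B\cup\{i\}$. These validators act as in $E$, except that they send nothing to $B$. Whenever $i$ sends to a member of $B$, the adversary corrupts that member before the next round and has it continue the closed run. It makes at most $k$ such corruptions, so its total is at most $n-|B|-1+k\le t$.

By induction on rounds, as long as $i$ has sent at most $k$ messages, $B$ performs its closed run and $i$ has the same view as in $E$. At least $|B|-k\ge1$ members of $B$ remain correct. The event in the lemma therefore violates agreement against this adversary. □

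**Theorem 4 (Broadcast Lower Bound).** Under any setup, every broadcast protocol with error at most $1/10$ against $t<n$ weakly adaptive corruptions sends $\Omega(n\max\{1,2t-n\})$ messages in expectation, for some input and adversary. For $t\ge n/2$, the expectation is at least $n(2t-n+1)/36$.

*Proof.* Compare the two fault-free executions with inputs 0 and 1. A non-sender that receives no message in either has the same output in both, which has probability at most $2\delta$. This gives the bound $\Omega(n)$.

Now let $t\ge n/2$ and $n-t\le m\le t$. Take a set $I$ of size $m$ that contains the sender, let $B$ be its complement, and put $k=t-m$. Crashing $I$ is a legal attack, so $y_B$ is defined with probability at least $1-\delta$. Its distribution does not depend on the sender's input. Choose $d$ with $\Pr[y_B=d]\ge(1-\delta)/2$, and give the sender the input $1-d$.

In $E$, each $i\in I$ outputs $1-d$ except with probability $\delta$. By Lemma 7, it sends more than $k$ messages with probability at least $(1-\delta)/2-2\delta=1/4$. The expected total is at least $m(t-m+1)/4$. Take $m=n-t$ if $t\le2n/3$, and $m=\lceil t/2\rceil$ otherwise. In both cases, $m(t-m+1)\ge n(2t-n+1)/9$. □

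**Theorem 5 (Validated Agreement Lower Bound).** Let $2n/3\le t<n$. Under any setup, every validated agreement protocol with error at most $1/10$ against $t$ weakly adaptive corruptions sends at least $n(3t-2n+1)/54$ messages in expectation, for some inputs and adversary.

*Proof.* Put $m=\max\{n-t,\lceil n/4\rceil\}$ and $k=\lfloor(n-m)/2\rfloor-(n-t)$. If $m=n-t$, then $k+1\ge(3t-2n+1)/2$. Otherwise $n-t<n/4$ and $k+1>n/8$. In both cases, $k\ge0$ and $k+1\ge(3t-2n+1)/8$.

Take $|I|=m$ and split the other validators as evenly as possible into blocks $B_0$ and $B_1$. Give $B_b$ the input $b$. Its closed run also occurs when all $n$ inputs are $b$ and everyone outside $B_b$ crashes. Hence $y_{B_b}=b$ except with probability $\delta$.

No output equals both 0 and 1. By Lemma 7, applied to both blocks, each $i\in I$ sends at most $k$ messages in $E$ with probability at most $4\delta$. The expected total is at least $0.6\,m(k+1)\ge n(3t-2n+1)/54$. □

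## VIII. Conclusion

With synchrony, ideal signatures and an ideal VRF, near-linear message complexity costs Byzantine agreement none of its resilience against a weakly adaptive adversary. For broadcast, each corruption beyond one half costs about $n$ more messages. For validated agreement, the transition from near-linear to quadratic occurs at two thirds.

The results are asymptotic, and we have not optimized constants or run experiments. Two questions remain. Our $\tilde O(n)$-bit protocol consumes its setup, and we have not proved that bound with reusable keys. The cost of validated agreement when $t=(2/3\pm o(1))n$ is also undetermined.

## Appendix A: Proof of Lemma 2

*Cost.* Over all validators, honest or corrupt, there are w.h.p. $O(\lambda n)$ winning carrier draws and $O(\lambda)$ winning seed draws. Each winning seed draw determines a single seed. For each seed, step 2 and each level of step 3 use $O(\lambda^2n)$ messages. The total is $O(\lambda^3n\log n)$.

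For the count, note that $S$ is fixed before the poll's coins are tossed. We may assume $|S|\ge n/4$. We bound two kinds of loss and then show that there is no other.

*Step 1: Loss at the carriers.* Apply Lemma 1 to the carrier messages with $W=S$ and $Y=C$. At most $\eta x/2$ members of $S$ have no carrier in $C$.

*Step 2: A good seed.* W.h.p., some member of $S$ wins its seed draw. Fix the seed of the winner in $S$ with the smallest index. Everyone receives this seed, and its entries are uniform and independent of $S$. Put $\theta=\sqrt{\eta/1800}$. By Hoeffding's inequality, the following hold w.h.p.:

(i) For every leaf $i$, at least $\lambda/5$ slots of $G_i$ are run by $S$.

(ii) $\left|\sum_u\chi(s_u)\right|\le\theta\lambda$ for every nontrivial character $\chi$ of $\mathbb Z_n$.

Let $e(U,X)$ be the number of slots in $U\times[\lambda]$ that are run by $X$. The circulant matrix of this bilinear form has the characters as orthogonal eigenvectors, with eigenvalues $\sum_u\chi(s_u)$. So (ii) and the Cauchy–Schwarz inequality give, for all $U,X\subseteq\mathbb Z_n$,
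$$\left|e(U,X)-\frac{\lambda|U||X|}{n}\right|\le\theta\lambda\sqrt{|U||X|}.\tag{1}$$
Since (1) holds for all sets at once, it covers corruptions chosen after the seed is seen.

*Step 3: Loss in the shards.* Call a node *weak* if less than a tenth of its shard is run by $C$. Let $U$ be the set of leaves under weak nodes, including weak leaves. It is the disjoint union of the sets $I_v$ over the maximal weak nodes, so $e(U,C)\le\lambda|U|/10$. By (i), $e(U,S\setminus C)\ge\lambda|U|/10$.

If $x\le n/20$, then (1) with $X=S\setminus C$ gives $|U|/20\le\theta\sqrt{|U|x}$. Hence $|U|\le400\theta^2x$.

If $x>n/20$, then (1) with $X=C$ gives $(1/4-1/10)|U|\le\theta\sqrt{|U|n}$. Hence $|U|\le45\theta^2n\le900\theta^2x$.

In both cases, $|U|\le\eta x/2$. Call a member of $S$ *counted* if it has a carrier in $C$ and lies outside $U$. All but $\eta x$ members of $S$ are counted.

*Step 4: Merging.* Let $v'$ be a child of $v$. W.h.p., every set of at least $|G_{v'}|/20$ honest slots of $G_{v'}$ reaches all but $|G_v|/40$ slots of $G_v$. Indeed, $|G_v|\le3|G_{v'}|$, so a union bound over pairs of subsets bounds the failure probability by
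$$2^{4|G_{v'}|}\,e^{-\lambda|G_{v'}|/800}.$$

Call a slot of $G_v$ *good* if it is run by $C$ and its count at $v$ is at least the number of counted members of $I_v$. We show by induction that at least $|G_v|/20$ slots are good whenever $v$ is not weak.

At a counted leaf, a carrier in $C$ sends the tally to every slot. At any other leaf, count 0 suffices. At an internal node, a weak child has no counted members. The good slots of a child that is not weak reach all but $|G_v|/40$ slots. The fraction of good slots in $G_v$ is therefore at least $1/10-2/40=1/20$.

Every validator runs exactly $\lambda$ slots of the root's shard. So the root is not weak, and at least $n/20$ members of $C$ run a good slot there. They are determined before the coins of the last round, so w.h.p. one of them sends its tally to everyone.

For the list version, call a slot good if it is run by $C$ and holds the signatures of all counted members of $I_v$. The induction is unchanged. □

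## Appendix B: Proof of Lemma 3(b) and (c)

*Part (b).* Let $D=\lceil n^{2/3}\rceil$. If $\lambda D>n$, then $n=O(\lambda^3)$ and part (a) suffices. Otherwise, put $p=\lambda D/n$ and replace the poll as follows.

In the first round, each supporter sends its threshold signature share to carriers, as in Algorithm 1. It also makes one more draw. If that value is below $\lambda D$, it is a *collector* and sends the ticket to everyone. In the second round, carriers forward their shares to all collectors that they have heard from. In round $\ell+3$, each collector with $t+1$ shares sends the combined signature to everyone.

A certificate is either the threshold signature or $\lceil p(t+D/2)\rceil$ collector tickets of distinct validators. There are $O(\lambda D)$ collectors w.h.p., which gives the stated sizes.

Since $pD^2/n\ge\lambda$, the Chernoff bound shows that any given number $m\le n$ of fresh draws yields w.h.p. a number of collectors that differs from $pm$ by less than $pD/2$. If no correct validator supports $\sigma$, at most $t$ validators ever make the draw or release a share. Applying this bound to the first $t$ draws proves (P1).

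For (P2), if $|S|\ge t+D$, the tickets of the first round form a certificate. Otherwise, $|S|-x/2>t$ forces $x<2D$. W.h.p., $S$ contains at least $\lambda D/8>x$ collectors, so one of them is in $C$. By Step 1 of Appendix A, it receives at least $|S|-x/4>t$ shares.

*Part (c).* Fix $\sigma$ and build a monotone circuit along the tree. Node $v$ has wires $v_1,\dots,v_{|I_v|}$, where $v_c$ is true exactly when at least $c$ inputs in $I_v$ are true. Batcher's network [23] merges two sorted lists of total length $m$ with $O(m\log m)$ comparators. On bits, a comparator is one AND gate and one OR gate. So the wires of each node can be computed from those of its children, with $O(n\log^2n)$ gates in total.

Write each AND gate as an implication with two premises, and each OR gate as two implications with one premise. Add the implications $v_c\Rightarrow v_{c-1}$ for $c\ge2$.

The dealer picks a uniform $\kappa$-bit key $k_w$ for each wire $w$, and gives each validator the key of its input wire. With $H$ denoting the oracle, it publishes $H(\sigma,w,k_w)$ for each wire. For each implication $R$ with conclusion $w$, it also publishes
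$$H(\sigma,R,\text{keys of the premises of }R)\oplus k_w .$$

A tally of count $c\ge1$ at $v$ is the key of $v_c$, checked against its published hash. A tally of count 0 is empty. From children's tallies of counts $c$ and $c'$, anyone can follow the implications to the key of $v_{c+c'}$.

It remains to prove rule 3 of Definition 1. At each moment, let input $i$ be true if $i$ has supported $\sigma$ or is corrupt. Give the adversary the keys of all true wires. Every implication with a false conclusion has a false premise.

Equivalently to the construction above, sample the published strings uniformly and program $H$ to match. Call a query a *hit* if it contains the key of a currently false wire in that wire's position. Before the first hit, every programmed point that is queried involves only true wires. The keys of false wires are therefore uniform given the whole view, apart from the values excluded by earlier queries. A query tests at most two keys, so a hit occurs with probability $O(Q2^{-\kappa})$.

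A wrong key matches a published hash with probability at most $Q2^{-\kappa}$ in total. Verification is itself a query. Outside these two events, every accepted tally is the genuine key of a true wire, as required. □

## Appendix C: Proof of Theorem 3

We condition on the conclusions of Lemmas 1, 2 and 6. Validators with input 1 accept in the initial run of Decide. So every honest validator holds a witness for its own side, and the polls can be carried out.

*Step 1: Activity ends, at low cost.* Let $z_j$ be the number of honest active validators in phase $j$. This sequence is nonincreasing. If $2^jz_j\ge n$, Lemma 1 shows that more than $n/12\ge\gamma n$ honest validators start Decide with a $j$-proof. That run is then complete.

Suppose that $2\le j<J$ and $2^jz_j\ge2n$. Then the runs of phases $j-1$ and $j$ are both complete. All correct validators of side $j\bmod 2$ have yielded by phase $j-1$, and all others by phase $j$. So no correct validator signs $\mathsf{firm}_j$ or $\mathsf{firm}_{j+1}$. Activity in phase $j+1$ needs $2q>t$ distinct signers of these statements, so $z_{j+1}=0$.

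It follows that $2^jz_j\le4n$ for all $j$. Since $2^{J-1}\ge2n$, it also follows that
$$z_J=0.\tag{2}$$
Each push therefore costs $O(\lambda n)$ messages. There are $O(J)$ polls and $J+1$ light runs, each run with $\mu=O(\lambda\log n)$. This gives the message and round bounds.

*Step 2: One record is credible for everyone.* Let $b^*=1$ if the initial run is complete, and $b^*=0$ otherwise. Let $j^*$ be the first phase that belongs to $1-b^*$ and has a complete run, or $\infty$ if there is none.

A correct validator that never accepts in an incomplete run has record $(b^*,j^*)$. By Lemma 6, the set $F$ of correct validators with this record satisfies
$$|F|\ \ge\ n-t-(J+1)\gamma n\ \ge\ (1/3+2\varepsilon/3)\,n .$$
In any poll supported by all of $F$, Lemma 2 gives every validator the signatures of at least $|F|-\eta n>n/3$ members of $F$. Members of $F$ are never exposed.

This applies to the poll on $(b^*,j^*)$. If $j^*=\infty$, it also applies to every phase that belongs to $b^*$. If $j^*$ is finite, every correct validator accepted in phase $j^*$ and so holds a $j^*$-proof. In both cases, $(b^*,j^*)$ is credible for every correct validator.

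*Step 3: All credible records have the same value.* Suppose that a correct validator finds two credible records with different values.

If they are $(0,\infty)$ and $(1,\infty)$, each of its sets $P_j$ contains $q$ unexposed validators. These quorums are disjoint in consecutive phases, because no record signs for both sides. The validator was therefore active in every phase, contrary to (2).

Otherwise, let $(b,j)$ be the one of the two with the largest finite phase. Its value is $1-b$, and phase $j$ belongs to $1-b$. The other record has value $b$, so it is $(b,\infty)$ or $(1-b,j')$ with $j'<j$. Neither of the two records permits a signature on $\mathsf{firm}_j$. Hence the unexposed signers of the first record, the unexposed signers of the second, and the signers of the validator's $j$-proof are pairwise disjoint. This needs $3q>n$ validators, a contradiction.

Every correct validator therefore outputs the value of $(b^*,j^*)$. It holds a witness for that value, attached to the $\mathsf{firm}$ signatures that make the record credible. □
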